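# Learning Relational Causal Models in Polynomial Time with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Published constraint-based algorithms for learning a Relational Causal Model (RCM) test every candidate dependency of at most $h$ hops. They therefore need time exponential in $h$, even for a model with one dependency. We describe LayerRCD, an algorithm that never enumerates the candidates and is sound and complete under both bridge burning semantics and path semantics. For a model with $n$ attribute classes, $m$ dependencies and item classes $\mathbf I$, it makes

$$O\big((m+n^2)(n^{s+1}+h\log|\mathbf I|)\big)$$

conditional independence tests. Here $s$ is the size of the largest clique of reversible dependencies, which exceeds the degree of the model by at most one. For bounded $s$ the whole algorithm runs in polynomial time. We prove a matching lower bound for every fixed $s$ when $m\ge n^2$. Our tests involve large but succinctly described sets of relational variables, and we show that large sets are unavoidable: with $w$ variables per test, learning $d$ dependencies can require $(2^{\Omega(h)}/w)^d$ tests.

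## Introduction

Causal Bayesian networks describe independent and identically distributed units (Pearl 2000; Spirtes, Glymour, and Scheines 2000). Relational causal models extend them to interacting entities, where a cause reaches its effect along a path of relationships. A learner must discover these paths, and the number of possibilities grows exponentially with their length.

Maier et al. (2013) proposed the RCD algorithm for learning an RCM from conditional independence (CI) tests. Lee and Honavar (2016a) showed that RCD is incomplete and introduced RCD-Light (RCDℓ). Their main theorem states that RCDℓ is sound, given a CI oracle and a bound $h$ on the number of hops of a dependency. For sparse models its orientation phase takes polynomial time. The same authors later gave RpCD, which is sound and complete when the original bridge burning semantics is replaced by path semantics (Lee and Honavar 2016b). Subsequent work has addressed imperfect tests (Lee and Honavar 2019), cycles (Ahsan, Arbour, and Zheleva 2023) and latent confounders (Negro et al. 2025). All of these algorithms start from the list of all candidate dependencies, so none is polynomial in $h$.

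In the propositional setting, Shiragur, Zhang, and Uhler (2024) saved tests by growing an ancestral set of variables. Franquesa Monés, Zhang, and Uhler (2026) developed this idea into an algorithm with $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph, and proved a lower bound of $2^{\Omega(s)}$. These results do not transfer directly. An RCM has exponentially many relevant variables, different variables can denote the same item, and an independence counts only if it holds on every skeleton.

We strengthen the theorem of Lee and Honavar (2016a) from soundness to complete learning at optimal cost, with the same oracle and the same assumptions. Our contributions are: (i) LayerRCD, which returns the maximally oriented structure and takes polynomial time overall for sparse models, and for all models over a fixed schema (Theorem 1); (ii) a matching lower bound, showing that a dependency costs $\Theta(n^{s+1}+h\log|\mathbf I|)$ tests in the worst case when $s$ is fixed and $m\ge n^2$ (Theorem 2); and (iii) a proof that every algorithm whose tests involve few variables needs exponentially many tests (Theorem 3).

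## Preliminaries

We use the framework of Maier, Marazopoulou, and Jensen (2013). A *schema* $\mathcal S$ has item classes $\mathbf I$, divided into entity and relationship classes, and attribute classes $\mathbf A$. Attribute class $X$ belongs to item class $I_X$. The entity classes participating in a relationship class are distinct, and each participates with cardinality *one* or *many*. A *skeleton* $\sigma$ is a finite graph of items. Each relationship is adjacent to one entity of each participating class. If $E$ participates in $R$ with cardinality one, an $E$-item is adjacent to at most one $R$-item.

A *relational path* $P$ is a walk through the schema that contains no $[E,R,E]$, and contains $[R,E,R]$ only where the cardinality is many. Its *hops* are its steps, and $\tilde P$ is its reverse. It is *one-to-one* if every step uses a participation of cardinality one. An *instance* of $P$ is a simple path of items with class sequence $P$.

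Under *path semantics*, the *terminal set* $P|_b$ consists of the ends of the instances of $P$ that start at $b$. Under *bridge burning semantics* it is the last of the following stages. Stage 1 is $\{b\}$. Stage $i$ consists of the items of class $P_i$ that are adjacent to stage $i-1$ and belong to no earlier stage. All our results hold for either semantics.

**Lemma 1 (Terminal Sets).** *(a) Every item of $P|_b$ is the end of an instance of $P$ from $b$. (b) If such an instance is a shortest path, its end lies in $P|_b$. (c) If $P$ is one-to-one, then $P|_i$ has at most one item, and $j\in P|_i$ if and only if $i\in\tilde P|_j$.*

*Proof.* Only bridge burning needs an argument. Stages are disjoint, which gives (a). The $i$th item of a shortest path is farther from $b$ than any item of an earlier stage, which gives (b). In (c) every step is forced in both directions, and the stages follow the unique walk exactly as long as it is simple. □

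A *relational variable* $P.X$ pairs a path with an attribute class of its last item class. The first class of $P$ is its *perspective*. Write $V_X=[I_X].X$. An RCM $\mathcal M$ is a finite set of *dependencies* $P.X\to V_Y$ whose *class graph*, with the edges $X\to Y$, is acyclic. The reverse of this dependency is $\tilde P.Y\to V_X$. The causes of $V_Y$ form the set $\mathrm{Pa}(V_Y)$, and the *degree* $d$ is the largest size of such a set. The *ground graph* on $\sigma$ has an edge $j.X\to i.Y$ whenever $j\in P|_i$ for a dependency $P.X\to V_Y$.

From now on, *class* means attribute class. For a set $\mathbf W$ of classes, a $\mathbf W$-*vertex* is a ground vertex whose class is in $\mathbf W$. Distances and terminal sets for vertices are those of their items in the skeleton. Every vertex or class is its own ancestor and descendant, and a set is *ancestral* if it contains its ancestors. We put $n=|\mathbf A|\ge2$, let $m$ be the number of dependencies, and write $\lambda=h\log_2|\mathbf I|$, taking $h=0$ if $|\mathbf I|=1$.

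## Conditional Independence of an RCM

A walk in a DAG, possibly with repeated vertices, is *open* given a set if the set contains all its colliders and none of its non-colliders or ends. Two vertices are $d$-connected exactly when an open walk joins them (Shachter 1998).

**Definition 1** (Maier et al. 2013)**.** Let $\mathbf U,\mathbf V,\mathbf S$ be disjoint sets of relational variables with a common perspective. The statement $\mathbf U\perp\mathbf V\mid\mathbf S$ holds if, for every skeleton and base item $b$, no walk from $\mathbf U|_b$ to $\mathbf V|_b$ in the ground graph is open given $\mathbf S|_b$.

Thus a vertex of $\mathbf V|_b\cap\mathbf S|_b$ counts as conditioned, as Proposition 1 of Lee and Honavar (2016a) also requires. A *test* asks the oracle about one statement. Two RCMs are *equivalent* if they satisfy the same statements. The *maximally oriented structure* of $\mathcal M$ lists its dependencies up to reversal, and directs exactly those that have the same direction in all equivalent RCMs. An algorithm that returns it is *sound and complete*.

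We use three standard facts.

- **(F1)** By the local Markov property, $V_X\perp\mathbf V\mid\mathbf S$ holds if $\mathbf S\supseteq\mathrm{Pa}(V_X)$ and no class occurring in $\mathbf V\cup\mathbf S$ is a proper descendant of $X$.
- **(F2)** Two DAGs have the same $d$-separations if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl 1991). The "if" part extends to infinite DAGs by restricting to the vertices of a walk.
- **(F3)** A connected DAG without unshielded colliders has at most one source. If it is finite, it can be reoriented, acyclically and without unshielded colliders, so that any chosen vertex is the source. This follows from maximum cardinality search on chordal graphs (Tarjan and Yannakakis 1984).

### The Tree Ground Graph of an RCM

For each connected component of the schema, take the possibly infinite tree of items in which every relationship has all its participants, and an entity participating in $R$ is adjacent to exactly one $R$-item or to countably infinitely many, according to its cardinality. Let $\tau$ be the union of these trees and $\Gamma$ the ground graph on $\tau$. It has the following properties.

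- **(T1)** Every path has an instance at every item of its first class, and by Lemma 1 its terminal set consists of the ends of these instances. Distinct paths have disjoint terminal sets. Both $P$ and $\tilde P$ have a unique instance at an item if and only if $P$ is one-to-one. Every dependency gives a parent to each vertex of its effect class and a child to each vertex of its cause class.
- **(T2)** Any instance of a path is mapped to any other instance of it by a class-preserving automorphism of $\tau$.
- **(T3)** An open walk in $\Gamma$ refutes the corresponding statement. Indeed, the walk and the base item lie in a finite subtree that is a skeleton.
- **(T4)** Every walk in a ground graph on $\sigma$ *lifts* to $\Gamma$. Indeed, the universal cover of a component of $\sigma$ is a subtree of $\tau$, and by Lemma 1(a) each ground edge comes from an instance, which lifts to an instance. Projection back to $\sigma$ preserves classes and does not increase distances.

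**Definition 2.** An edge of the class graph is *reversible* if it is reversed in some RCM that arises from $\mathcal M$ by reversing dependencies and has the same unshielded colliders on $\tau$. We denote by $s\ge1$ the largest number of classes that are pairwise joined by reversible edges.

Clearly $s\le\min(n,d+1)$. For a propositional model, $s$ is the parameter of Franquesa Monés, Zhang, and Uhler (2026). A dependency that is not one-to-one is never reversible: by (T1) it yields an unshielded triple whose ends have the same class, and reversal changes whether this triple is a collider. This is the bivariate orientation rule of Maier et al. (2013).

## Learning an RCM

We maintain an ancestral set $\mathbf T\ne\mathbf A$ of classes, initially empty. Phases I and II find a further *layer* of classes and their dependencies, and are repeated until all classes are used. Phase III orients the dependencies inside the layers.

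Let $\Gamma_{\mathbf T}$ be $\Gamma$ without the $\mathbf T$-vertices. Its parentless vertices are *roots*. By (T1), they are the vertices of the *root classes*, those with no parent outside $\mathbf T$. A *trek* is a walk in $\Gamma_{\mathbf T}$ without colliders, and it stays within distance $2nh$ of either end. A walk in $\Gamma_{\mathbf T}$ is $\mathbf W$-*open* if it is open given all $\mathbf W$-vertices.

Let $\langle\mathbf W\rangle$ be the set of relational variables with class in $\mathbf W$ and at most $6nh$ hops, from the perspective of the test at hand. By Lemma 1 it denotes exactly the $\mathbf W$-vertices within distance $6nh$ of the base. For $\mathbf W$ disjoint from $\mathbf T$, classes $X,Y\notin\mathbf T\cup\mathbf W$ (possibly equal), and $\mathbf S\subseteq\langle\mathbf T\rangle$, define the tests

$$\mathrm{Sep}(X,Y\mid\mathbf W):\quad V_X\perp\langle Y\rangle\setminus\{V_X\}\mid\langle\mathbf T\cup\mathbf W\rangle,$$

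$$\mathrm{Scr}(X,\mathbf S\mid\mathbf W):\quad V_X\perp\langle\mathbf T\rangle\setminus\mathbf S\mid\mathbf S\cup\langle\mathbf W\rangle .$$

Call $\mathbf W$ *local* if any two $\mathbf W$-vertices joined by a chain of treks between $\mathbf W$-vertices are within distance $nh$. The empty set is local.

**Lemma 2 (Locality).** *Let $\mathbf W$ be local.*

*(a) $\mathrm{Sep}(X,Y\mid\mathbf W)$ fails if and only if a $\mathbf W$-open walk joins an $X$-vertex to a different $Y$-vertex.*

*(b) Suppose $\mathrm{Scr}(X,\mathbf S\mid\mathbf W)$ holds. If a $\mathbf W$-open walk from an $X$-vertex $x$ to a vertex $y$ is trivial, or its last edge has its tail at $y$, then all $\mathbf T$-parents of $y$ lie in $\mathbf S|_x$.*

*Proof.* Take a walk in $\Gamma_{\mathbf T}$ whose colliders are $\mathbf W$-vertices, and cut it into treks at its colliders. By locality it stays within $2nh+nh+2nh=5nh$ of its start. With (T3) this gives the "if" part of (a). It also gives (b), since appending a $\mathbf T$-parent outside $\mathbf S|_x$ would refute the test.

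Conversely, take a walk that refutes $\mathrm{Sep}(X,Y\mid\mathbf W)$ on some skeleton. Suppose it contains a $\mathbf T$-vertex or an unconditioned $\mathbf W$-vertex, and let $z$ be the first. The part before $z$ lifts to a walk of the kind just considered. So $z$ is within $6nh$ of the base and is conditioned, and hence is a $\mathbf T$-vertex. Since $\mathbf T$ is ancestral, the preceding edge has its tail at $z$, and the walk is not open. Thus there is no such $z$, and the walk lifts to a $\mathbf W$-open walk with distinct ends. □

### Phase I: Identifying the Causes of a Root

A class $X\notin\mathbf T$ is *plain* if every dependency into it from outside $\mathbf T$ is one-to-one, and any two parents in $\Gamma_{\mathbf T}$ of an $X$-vertex are adjacent.

**Lemma 3.** *Let all ancestors of $X\notin\mathbf T$ outside $\mathbf T$ be plain. Then no trek joins two distinct $X$-vertices. Any two vertices joined by a $(\mathbf W\cup\{X\})$-open walk are also joined by a $\mathbf W$-open walk.*

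*Proof.* The subgraph of $\Gamma_{\mathbf T}$ on these ancestor classes has no unshielded colliders. We claim that each of its components has at most one vertex of each class. For a root class this follows from (F3). For any other class, two vertices in the same component have parents along a common dependency. These parents coincide by induction on a topological order. The dependency is one-to-one, so the two vertices coincide as well.

By (F3), reorient each component so that its $X$-vertex is the source. No edge of $\Gamma_{\mathbf T}$ enters the subgraph, so the result is acyclic and by (F2) has the same $d$-separations. Its $X$-vertices have no parents, and both claims follow. □

Call $X\notin\mathbf T$ *single* if

- $\mathrm{Sep}(X,X\mid\emptyset)$ holds, and
- $\mathrm{Sep}(Y,Z\mid\emptyset)$ implies $\mathrm{Sep}(Y,Z\mid\{X\})$ for all $Y,Z\notin\mathbf T\cup\{X\}$, possibly equal.

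The first condition makes $\{X\}$ local. By Lemmas 2 and 3, every class satisfying the hypothesis of Lemma 3 is single. In particular, root classes are single. Let $X_0$ be the first single class in a fixed order. Let $\mathbf K$ consist of $X_0$ and the single classes $X$ for which $\mathrm{Sep}(X_0,X\mid\emptyset)$ fails. Computing $\mathbf K$ takes $O(n^3)$ tests.

**Lemma 4 (Blocks).** *There is a root class $O$ such that $\mathbf K$ is the set of single descendants of $O$. Every $\mathbf K$-vertex has exactly one root ancestor. Every $O$-vertex $o$ has exactly one descendant of each class in $\mathbf K$. These descendants, called the* block *of $o$, lie in a subtree of $\tau$ with at most $nh$ edges. A trek between $\mathbf K$-vertices has both ends in one block, so every subset of $\mathbf K$ is local.*

*Proof.* Let $X$ be single. Suppose an $X$-vertex $x$ has distinct root ancestors $y,z$, of classes $Y,Z$. No trek joins distinct roots, so $\mathrm{Sep}(Y,Z\mid\emptyset)$ holds. But $y\to\cdots\to x\leftarrow\cdots\leftarrow z$ is $\{X\}$-open, a contradiction. Also, two $X$-descendants of one root would be joined by a trek. By (T1), $X$ therefore descends from a unique root class, and each vertex of that class has exactly one $X$-descendant.

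The two ends of a trek share a root ancestor, and vertices sharing one are joined by a trek. This gives the description of $\mathbf K$ and the claim about treks. Finally, take a spanning out-tree of the descendants of $O$ in the class graph and lift it, starting at $o$. The lift contains the block and uses fewer than $n$ instances of at most $h$ hops. □

For $X,Y\in\mathbf K$, let $P_{XY}$ be the class sequence of the path in $\tau$ from the $X$-vertex of a block to its $Y$-vertex. By (T2) it does not depend on the block. It is one-to-one, since by (T2) a second instance at either end would put two vertices of one class in the block.

For a path $Q$ starting at $I_Y$, form $P_{XY}\circ Q$ by joining the two paths and repeatedly replacing a pattern $[J,I,J]$ centered at the junction by $[J]$. Every step of $P_{XY}$ is forced in both directions. Hence, for $x$ and $y$ in one block,

$$(P_{XY}\circ Q)|_x=Q|_y\quad\text{in }\tau. \tag{1}$$

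**Lemma 5.** *All paths $P_{XY}$ can be found with $O(n^2\log(nh+2)+n\lambda)$ tests.*

*Proof.* Let $X\ne Y$. Order $\langle Y\rangle$ by length and then lexicographically, and let $\mathbf S$ be an initial segment. We claim that

$$V_X\perp\langle Y\rangle\setminus\mathbf S\mid\mathbf S\cup\langle\mathbf T\rangle\quad\Longleftrightarrow\quad P_{XY}.Y\in\mathbf S .$$

If $P_{XY}.Y\notin\mathbf S$, the trek through the root of a block refutes the statement.

Now let $P_{XY}.Y\in\mathbf S$, and suppose a walk from $x$ to $y$ refutes it on a skeleton $\sigma$. As in Lemma 2, a first $\mathbf T$-vertex would block the walk, so there is none. Its colliders are $Y$-vertices, so the ends of its lift lie in one block. Hence $\sigma$ contains a walk from $x$ to $y$ with class sequence $P_{XY}$. Either this is a shortest path, or a shortest path has fewer hops. In both cases Lemma 1(b) gives $y\in\mathbf S|_x$, a contradiction.

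Binary search now finds the lengths of all $P_{XY}$. A path known to have $k$ hops costs at most $k\log_2|\mathbf I|+1$ further tests. We pay this only on a minimum spanning tree of $\mathbf K$, weighted by hops. A tour of the subtree in Lemma 4 shows that its weight is at most $2nh$. The other paths follow from (1). □

For $X\in\mathbf K$, put

$$\mathbf C_X=\{(P_{XO}\circ Q).Z: Q.Z\in\mathrm{Pa}(V_O)\}.$$

By (1), $\mathbf C_X|_x$ is the set $\mathrm{Pa}(o)$ of parents in $\Gamma$ of the root of the block of $x$. Let $d_O=|\mathrm{Pa}(V_O)|$.

If $O$ were known, binary splitting as in group testing (Aldridge, Johnson, and Scarlett 2019) would find its causes. We do not know $O$, and a search at another class can return spurious variables whose terminal sets overlap true ones. We therefore search at all classes of $\mathbf K$ together.

**Lemma 6.** *The sets $\mathbf C_X$ can be found with $O((d_O+1)(n^2+\lambda))$ tests.*

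*Proof.* Let $\Lambda$ be an ordered list of all pairs $(Y,Q.Z)$ with $Y\in\mathbf K$, $Z\in\mathbf T$, and $Q$ a path of at most $h$ hops from $I_Y$. Then $|\Lambda|\le n^2|\mathbf I|^h$. In a fixed block, the pair denotes the set $Q.Z|_y$. By (1) and (T1), two such sets are equal or disjoint, and $\mathrm{Pa}(o)$ is a union of $d_O$ of them.

For $\Sigma\subseteq\Lambda$, let $\Sigma_X$ consist of the corresponding variables $(P_{XY}\circ Q).Z$. Say that $X$ *accepts* $\Sigma$ if $\mathrm{Scr}(X,\Sigma_X\mid\emptyset)$ holds. By the weak union property of $d$-separation, acceptance is monotone in $\Sigma$. If some class accepts $\Sigma$, then $\Sigma$ covers $\mathrm{Pa}(o)$, by Lemma 2(b) applied to a walk $x\leftarrow\cdots\leftarrow o$. If $\Sigma$ covers $\mathrm{Pa}(o)$, then $\Sigma_O\supseteq\mathrm{Pa}(V_O)$ and $O$ accepts by (F1).

Start with $\Sigma=\emptyset$. Let $j_X$ be the least $j$ such that $X$ accepts $\Sigma$ together with the first $j$ pairs, or $|\Lambda|+1$ if there is none. Let $j^*=\min_Xj_X$. If $j^*>0$, pair number $j^*$ denotes a new part of $\mathrm{Pa}(o)$, and we add it to $\Sigma$. After $d_O$ additions, $j^*=0$ and $\Sigma_X=\mathbf C_X$.

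One test decides whether $j_X\le j$. It remains to find the minimum by such comparisons, a problem studied by Gao et al. (1993). A simple method suffices here. Keep an interval that contains $j^*$, and a leader whose value lies in it. In each round, bisect the interval up to $n$ times, following the leader's value. Then ask every other class whether its value lies below the new interval. If none does, adopt the new interval. Otherwise keep the old interval and make such a class the leader.

A round takes at most $2n$ tests. The leader changes fewer than $n$ times, because its value strictly decreases. So $j^*$ costs $O(n^2+\log(|\Lambda|+2))=O(n^2+\lambda)$ tests. □

### Phase II: Identifying a Layer of Dependencies

A class $X\notin\mathbf T$ is *level* if each $X$-vertex of $\Gamma$ has the same $\mathbf T$-parents as each of its parents outside $\mathbf T$. By (T2), being plain or level can be checked at any one vertex of the class. The *layer* $\mathbf F$ consists of the descendants of $O$ all of whose ancestors outside $\mathbf T$ are plain and level. Lemmas 3 and 4 and (T1) give the following.

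- We have $O\in\mathbf F\subseteq\mathbf K$, and $\mathbf T\cup\mathbf F$ is ancestral.
- For $X\in\mathbf F$, the causes of $V_X$ with class in $\mathbf T$ are exactly $\mathbf C_X$.
- Adjacent classes $X,Y\in\mathbf F$ are joined by one dependency, whose path is $P_{XY}$ up to reversal. The $\mathbf F$-vertices of a block form a copy of the class graph on $\mathbf F$, which has no unshielded colliders.

Let $\omega$ be the clique number of this graph. Each class of $\mathbf F$ has fewer than $\omega$ parents in $\mathbf F$. By (F3), any edge inside $\mathbf F$ is reversed in some reorientation of $\mathbf F$ without unshielded colliders. Such a reorientation preserves the unshielded colliders of $\Gamma$, since the $\mathbf F$-vertices of a block share their $\mathbf T$-parents. Hence $\omega\le s$.

We find $\mathbf F$ by running the following steps for $\ell=1,2,\dots$. The pruning rules and the stopping rule are relational adaptations of those of Shiragur, Zhang, and Uhler (2024) and Franquesa Monés, Zhang, and Uhler (2026), as is the test for single classes.

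1. **Grow.** Start with $\mathbf G=\emptyset$. While possible, add a class $X\in\mathbf K\setminus\mathbf G$ such that $\mathrm{Scr}(X,\mathbf C_X\mid\mathbf W)$ holds for some $\mathbf W\subseteq\mathbf G$ with $|\mathbf W|\le\ell$.
2. **Prune.** Discard $X\in\mathbf G$ if one of the following holds for some $\mathbf W\subseteq\mathbf K\setminus\{X\}$.
   - **(P1)** There are $Y,Z\notin\mathbf T\cup\mathbf W\cup\{X\}$, possibly equal, with $|\mathbf W\cup\{Y,Z\}|\le\ell+1$, such that $\mathrm{Sep}(Y,Z\mid\mathbf W)$ holds and $\mathrm{Sep}(Y,Z\mid\mathbf W\cup\{X\})$ fails.
   - **(P2)** We have $|\mathbf W|\le\ell$, and there are $Y\in\mathbf K\setminus\mathbf W$ and $U\in\mathbf C_Y$ such that $\mathrm{Scr}(Y,\mathbf C_Y\setminus\{U\}\mid\mathbf W)$ holds and either $Y=X$ or $\mathrm{Sep}(Y,X\mid\mathbf W)$ fails.
3. **Connect.** Join distinct remaining classes $X,Y$ unless $\mathrm{Sep}(X,Y\mid\mathbf W)$ holds for some $\mathbf W\subseteq\mathbf K\setminus\{X,Y\}$ with $|\mathbf W|<\ell$. Stop if the resulting graph has no clique of size $\ell+1$.

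**Lemma 7 (Layer Detection).** *The procedure stops at $\ell=\omega$. The remaining classes are then $\mathbf F$, and two of them are joined exactly when they are adjacent in the class graph.*

*Proof.* All sets $\mathbf W$ and $\mathbf W\cup\{X\}$ used are subsets of $\mathbf K$, so Lemma 2 applies.

(No $X\in\mathbf F$ is discarded.) Lemma 3 rules out (P1). If (P2) applied, there would be a $\mathbf W$-open walk, possibly trivial, from a $Y$-vertex $y$ to an $X$-vertex. Let $z$ be its first $\mathbf F$-vertex. If $z\ne y$, the preceding edge has its tail at $z$, because $\mathbf T\cup\mathbf F$ is ancestral. So the walk up to $z$ is $\mathbf W$-open. It is a chain of treks between $\mathbf K$-vertices, so $z$ lies in the block of $y$. The $\mathbf T$-parents of $z$ are therefore $\mathbf C_Y|_y$. Lemma 2(b) places them all in $(\mathbf C_Y\setminus\{U\})|_y$, contradicting (T1).

(If $\ell<\omega$.) Let $X$ be the first class of $\mathbf F$, in a topological order, with at least $\ell$ parents in $\mathbf F$. These parents form a clique, so the last of them has all the others as parents. Hence there are exactly $\ell$. By (F1), $X$ and all earlier classes of $\mathbf F$ enter $\mathbf G$. Adjacent classes are never separated. So $X$ and its parents form a clique of size $\ell+1$, and the procedure continues.

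(If $\ell=\omega$.) By (F1), $\mathbf F\subseteq\mathbf G$, and nonadjacent classes of $\mathbf F$ are separated by the parents of the later one. It remains to show that every $X\in\mathbf G\setminus\mathbf F$ is discarded. We first claim:

> $(*)$ If $x$ is a $\mathbf G$-vertex in the block of $o$, every $\mathbf T$-parent of an ancestor of $x$ in $\Gamma_{\mathbf T}$ lies in $\mathrm{Pa}(o)$.

Use induction on the order of entry into $\mathbf G$, and let $\mathbf W$ be the set that admitted the class of $x$. Take a directed path from the ancestor to $x$. If it contains a $\mathbf W$-vertex, that vertex is in the same block and induction applies. Otherwise Lemma 2(b) applies. This proves $(*)$.

Let $Y$ be the first ancestor of $X$ outside $\mathbf T\cup\mathbf F$ in a topological order. It is a proper descendant of $O$, and its parents outside $\mathbf T$ form a set $\mathbf W_Y\subseteq\mathbf F$. So $Y$ is not both plain and level. Take an $X$-vertex $x$, in the block of $o$, and a $Y$-ancestor $y$ of $x$. The parents of $y$ in $\Gamma_{\mathbf T}$ lie in this block, so there is one of each class in $\mathbf W_Y$. There are three cases.

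- *Two classes $Z,Z'\in\mathbf W_Y$ are nonadjacent.* Let $Z$ be the later one, and let $\mathbf W$ be its set of parents in $\mathbf F$. Then $|\mathbf W|<\omega$, and $\mathrm{Sep}(Z,Z'\mid\mathbf W)$ holds. The walk $z\to y\to\cdots\to x\leftarrow\cdots\leftarrow y\leftarrow z'$ is $(\mathbf W\cup\{X\})$-open. So (P1) applies.

- *$\mathbf W_Y$ is a clique and $Y$ is not plain.* Then $|\mathbf W_Y|\le\omega$, and some dependency from $\mathbf W_Y$ into $Y$ is not one-to-one. It gives $y$ only one parent, so this parent has a second $Y$-child $y'$. An $X$-descendant of $y'$ descends from $o$, and hence is $x$. In particular $Y\ne X$. Now $\mathrm{Sep}(Y,Y\mid\mathbf W_Y)$ holds by (F1), while $y\to\cdots\to x\leftarrow\cdots\leftarrow y'$ is $(\mathbf W_Y\cup\{X\})$-open. So (P1) applies.

- *$Y$ is plain and not level.* Then $|\mathbf W_Y|\le\omega$, and $Y\in\mathbf K$ by Lemmas 3 and 4. By $(*)$, the $\mathbf T$-parents of $y$ form a subset of $\mathrm{Pa}(o)$, which is proper because $Y$ is not level. By (T1), the causes of $V_Y$ with class in $\mathbf T$ lie in $\mathbf C_Y\setminus\{U\}$ for some $U\in\mathbf C_Y$. So $\mathrm{Scr}(Y,\mathbf C_Y\setminus\{U\}\mid\mathbf W_Y)$ holds. The directed path from $y$ to $x$ is $\mathbf W_Y$-open, so (P2) applies. □

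### Phase III: Maximally Orienting the Layers

Repeating Phases I and II partitions $\mathbf A$ into layers and finds every dependency up to reversal. Dependencies between layers point to the later layer.

The computation uses only oracle answers, so these conclusions hold for every model equivalent to $\mathcal M$. Such a model also respects the hop bound: running the two phases with a bound valid for both models shows that their dependencies agree up to reversal. Hence equivalent models differ only by reversals inside layers. By Lemma 1(c), these reversals preserve the adjacencies of every ground graph. In every equivalent model, a class has fewer than $\omega$ parents in its own layer.

Some dependencies inside a layer can still be oriented, because skeletons with cycles can contain unshielded triples that $\Gamma$ lacks (Lee and Honavar 2016a, Example 1). RpCD constructs such triples under path semantics. We let the oracle detect them while eliminating sinks, in the manner of Dor and Tarsi (1992) and Mokhtarian et al. (2021).

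Fix a layer $\mathbf F$ and the union $\mathbf T$ of the earlier layers. For $X\in\mathbf F$ and $\mathbf W\subseteq\mathbf F$, let

$$\mathrm{Nb}_X(\mathbf W)=\mathbf C_X\cup\{P_{XY}.Y: Y\in\mathbf W\text{ is adjacent to }X\}.$$

On every skeleton, this denotes exactly the neighbors of an $X$-vertex with class in $\mathbf T\cup\mathbf W$. For $Z\ne X$, define the test

$$\mathrm{Ind}(X,Z\mid\mathbf W):\quad V_X\perp\langle Z\rangle\setminus\mathrm{Nb}_X(\mathbf W)\mid\mathrm{Nb}_X(\mathbf W).$$

For $Y\in\mathbf L\subseteq\mathbf F$, call $Y$ *removable from* $\mathbf L$ if both of the following hold.

- **(R1)** $\mathrm{Ind}(Y,Z\mid\mathbf L)$ holds for all $Z\in(\mathbf T\cup\mathbf L)\setminus\{Y\}$.
- **(R2)** $\mathrm{Ind}(X,Z\mid\mathbf W)$ implies $\mathrm{Ind}(X,Z\mid\mathbf W\setminus\{Y\})$ for all $X\in\mathbf L\setminus\{Y\}$, $Z\in(\mathbf T\cup\mathbf L)\setminus\{X,Y\}$, and $\mathbf W\subseteq\mathbf L$ with $|\mathbf W|<\omega$.

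Two models are *ground equivalent* if their ground graphs have the same $d$-separations on every skeleton. This implies equivalence.

**Lemma 8 (Removal).** *Let $\mathcal M'$ be equivalent to $\mathcal M$, with $\mathbf T\cup\mathbf L$ ancestral in $\mathcal M'$.*

*(a) If $Y\in\mathbf L$ has no child in $\mathbf L$ in $\mathcal M'$, it is removable from $\mathbf L$.*

*(b) If $Y$ is removable from $\mathbf L$, then directing all dependencies between $Y$ and $\mathbf L$ into $Y$ turns $\mathcal M'$ into a ground equivalent RCM in which $(\mathbf T\cup\mathbf L)\setminus\{Y\}$ is ancestral.*

*Proof.* (a) Condition (R1) follows from (F1). Every vertex of an open walk is an ancestor of an end or of a conditioned vertex. Since $(\mathbf T\cup\mathbf L)\setminus\{Y\}$ is ancestral, a walk refuting $\mathrm{Ind}(X,Z\mid\mathbf W\setminus\{Y\})$ has no $Y$-vertex. It therefore also refutes $\mathrm{Ind}(X,Z\mid\mathbf W)$, which gives (R2).

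(b) The change makes $Y$ a sink within an ancestral set, which gives acyclicity and the last claim. By (F2) it remains to compare unshielded colliders. Fix a ground graph of $\mathcal M'$ and a $Y$-vertex $y$.

A collider that is destroyed has the form $y\to x\leftarrow z$, where $x$ is an $\mathbf L$-vertex and $z$ is not adjacent to $y$. The class $Z$ of $z$ lies in $\mathbf T\cup\mathbf L$. It differs from $Y$, since $x$ has at most one $Y$-neighbor. This walk refutes $\mathrm{Ind}(Y,Z\mid\mathbf L)$, contrary to (R1).

A collider that is created comes from an unshielded non-collider $x-y-z$ with classes $X,Z\in\mathbf T\cup\mathbf L$. One end is a child of $y$, and hence an $\mathbf L$-vertex. Since $y$ has at most one neighbor of each class in $\mathbf L$, we have $X\ne Z$. Let $X$ be the later of the two in a topological order of $\mathcal M'$. Then $y\to x$ and $X\in\mathbf L$. Let $\mathbf W\subseteq\mathbf L$ be the set of parents of $X$ in $\mathbf F$. By (F1), $\mathrm{Ind}(X,Z\mid\mathbf W)$ holds. But $x\leftarrow y-z$ refutes $\mathrm{Ind}(X,Z\mid\mathbf W\setminus\{Y\})$, contrary to (R2). □

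For each $Y\in\mathbf F$, start with $\mathbf L=\mathbf F$ and delete removable classes other than $Y$, one at a time, until none remains. Call the result $\mathbf L_Y$.

**Lemma 9 (Orientation).** *Equivalent models are ground equivalent. A dependency between $X,Y\in\mathbf F$ is directed from $X$ to $Y$ in every model equivalent to $\mathcal M$ if and only if $X\in\mathbf L_Y$.*

*Proof.* Let $\mathcal M^*$ be equivalent to $\mathcal M$. In each layer, delete the classes in reverse topological order of $\mathcal M^*$. Each is removable at its turn, by Lemma 8(a) for $\mathcal M^*$. Applying Lemma 8(b) along this sequence turns $\mathcal M$ into $\mathcal M^*$ through ground equivalent models. This proves the first claim.

Lemma 8(b) also gives a model $\mathcal M'$ that is equivalent to $\mathcal M$ and has $\mathbf T\cup\mathbf L_Y$ ancestral. If $X\notin\mathbf L_Y$, then $\mathcal M'$ has $Y\to X$.

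Now let $X\in\mathbf L_Y$, and suppose an equivalent model $\mathcal M^*$ has $Y\to X$. Let $\mathcal M^\circ$ agree with $\mathcal M^*$ inside $\mathbf T\cup\mathbf L_Y$ and with $\mathcal M'$ elsewhere. It is acyclic, and $\mathbf T\cup\mathbf L_Y$ is ancestral in it. On every skeleton it has the unshielded colliders of $\mathcal M'$. Inside $\mathbf T\cup\mathbf L_Y$ this follows from the first claim, and all other vertices keep their parents. So $\mathcal M^\circ$ is equivalent to $\mathcal M$. The last class of $\mathbf L_Y$ in a topological order of $\mathcal M^\circ$ is not $Y$, and it is removable by Lemma 8(a). This contradicts the definition of $\mathbf L_Y$. □

### LayerRCD, an Efficient Sound and Complete Algorithm

> **Algorithm 1: LayerRCD**
>
> **Input:** a schema $\mathcal S$, a hop bound $h$, a CI oracle.
>
> 1. Set $\mathbf T=\emptyset$.
> 2. While $\mathbf T\ne\mathbf A$:
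>    - Compute $\mathbf K$, the paths $P_{XY}$ and the sets $\mathbf C_X$ (Phase I).
>    - Compute $\mathbf F$ and its adjacencies (Phase II).
>    - For $X\in\mathbf F$ and $U\in\mathbf C_X$, record $U\to V_X$.
>    - For adjacent $X,Y\in\mathbf F$, record the undirected dependency $P_{XY}.Y-V_X$.
>    - Add $\mathbf F$ to $\mathbf T$.
> 3. Compute the sets $\mathbf L_Y$ (Phase III). Direct an undirected dependency from $X$ to $Y$ whenever $X\in\mathbf L_Y$.
> 4. Return the recorded dependencies.

The algorithm is not given $m$, $d$ or $s$. It passes each set of variables to the oracle as a description of polynomial length, from which membership can be decided in polynomial time.

**Theorem 1.** *Let $\mathcal M$ be an RCM whose dependencies have at most $h$ hops, under bridge burning semantics or path semantics. Given its CI oracle, LayerRCD returns the maximally oriented structure of $\mathcal M$. It makes*

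$$O\big((m+n^2)(n^{s+1}+h\log|\mathbf I|)\big)$$

*tests, with an absolute implied constant, and runs in time $n^s\cdot\mathrm{poly}(m,h,|\mathcal S|)$.*

*Proof.* Correctness follows from (i) Lemmas 5 and 6 for the paths of the dependencies, (ii) Lemma 7 for the layers and their adjacencies, and (iii) Lemma 9 for the orientations.

For one layer, Phase I makes

$$O\big(n^3+n^2\log(nh+2)+n\lambda+(d_O+1)(n^2+\lambda)\big)$$

tests. There are $O(n^j)$ sets of at most $j$ classes. So if answers are stored, round $\ell$ of Phase II makes $O((d_O+n)n^{\ell+1})$ tests, and $\ell\le s$. Phase III makes $O(n^{s+1})$ tests per layer for (R2) and $O(n^3)$ tests per class for (R1). There are at most $n$ layers, and the numbers $d_O$ sum to at most $m$. Finally,

$$n^3\log(nh+2)=O\big(n^4+n^2\log^2(h+2)\big)=O(n^4+n^2\lambda).$$

Summing gives the bound on tests.

Each set in a test is built from sets $\langle\mathbf W\rangle$, short explicit lists, and initial segments of ordered lists of variables, possibly composed with the paths $P_{XY}$. Validity of a path is a condition on consecutive triples of item classes, so dynamic programming converts between a path and its rank in polynomial time. Composition with $P_{XY}$ is inverted by composition with $P_{YX}$. Hence no exponential list is ever written out. The remaining work is an enumeration of sets of at most $s+2$ classes. □

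In particular, LayerRCD runs in polynomial time on models of bounded degree. Over a fixed schema it makes $O((m+1)(h+1))$ tests, whatever the degree.

**Comparison to Arbitrary Algorithms.** The next two theorems apply under either semantics. They bound the worst-case number of tests of any adaptive, possibly randomized, algorithm that returns the maximally oriented structure with probability at least $1/2$. Its tests may use any perspective and paths of any length. The proofs are in the Appendix.

**Theorem 2.** *Fix $s_0\ge1$. Let $q\ge2$, $h\ge4$, $n\ge2s_0+2$ and $n^2\le m\le q^{h/8}$. There is a schema with $n$ attribute classes and $q+2$ item classes on which learning the RCMs with at most $m$ dependencies, at most $h$ hops and $s\le s_0$ requires*

$$\Omega\big(m(n^{s_0+1}+h\log|\mathbf I|)\big)$$

*tests. The implied constant depends only on $s_0$.*

Thus Theorem 1 is optimal up to a constant factor throughout this range.

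**Theorem 3.** *There is a fixed schema with two attribute classes that has the following property. Let $h\ge8$ be a multiple of 4, let $N=2^{h/2-2}$, and let $1\le d\le w\le N/3$. If every test involves at most $w$ relational variables, then learning the RCMs with $d$ dependencies of at most $h$ hops requires at least $\frac12\big(\frac N{3w}\big)^d-1$ tests.*

On the same models LayerRCD makes $O(dh)$ tests.

## Summary and Discussion

We have shown that an RCM can be learned soundly and completely without enumerating its candidate dependencies. The cost of ordering the classes and the cost of finding the paths add rather than multiply, and both are necessary. Polynomial dependence on $h$ is impossible with tests of polynomially many variables.

Like the theorem they strengthen, these results concern an oracle. Our tests condition on neighborhoods of radius $6nh$, and we make no claim about their sample complexity. Two questions remain open. We have not determined the optimal dependence on $n$ when $m$ is much smaller than $n^2$. Also, $s$ is defined on the tree $\tau$, and we do not know whether it can be replaced by the possibly smaller size of the largest undirected clique in the output.

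## Appendix

For both lower bounds we choose a finite family of models with distinct correct outputs. Fixing the random choices gives a deterministic algorithm that makes at most $Q$ tests and succeeds on at least half of the family.

### Proof of Theorem 2

Take entity classes $E,E'$ and $q$ relationship classes between them, with all cardinalities many. Put all attribute classes on $E$. There are at least $q^{h/4}$ paths from $E$ to $E$ with exactly $4\lfloor h/4\rfloor$ hops. None is one-to-one, so no dependency along them is reversible.

*The path term.* Fix classes $Z,Y$, and choose any $m$ of these paths as dependencies from $Z$ to $Y$. This gives at least $(q^{h/4}/m)^m\ge q^{mh/8}$ models with $s=1$. Hence $2^Q\ge\frac12q^{mh/8}$, and $Q=\Omega(m\lambda)$.

*The ordering term.* Put

$$r=\left\lfloor \frac n{2s_0+2}\right\rfloor,\qquad \nu=r(s_0+1),\qquad k=\left\lfloor \frac m{2n}\right\rfloor\ge2r .$$

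Fix a set $\Pi$ of $k$ of the paths, a class $Z$, and $\nu$ further classes. The remaining classes are isolated.

Arrange the $\nu$ classes in $r$ consecutive groups. Group $i$ consists of $s_0$ classes followed by a distinguished class $Y_i$. Join every class to all later ones by dependencies with no hops. Choose distinct $P_1,\dots,P_r\in\Pi$. Give every one of the $\nu$ classes all causes $P.Z$ with $P\in\Pi$, except that $Y_i$ lacks $P_i.Z$. There are at most $\nu k+\nu^2/2\le m$ dependencies. Call the $r$ triples $(P_i,Y_i,\{\text{classes before }Y_i\})$ the *gaps* of the model.

In $\Gamma$, take $z\in P_i.Z|_e$. For $X$ after $Y_i$, the triple $z\to e.X\leftarrow e.Y_i$ is an unshielded collider. For $X$ before $Y_i$, reversing $X\to Y_i$ would create one. So no edge at $Y_i$ is reversible, and by acyclicity no edge between groups is reversible. Hence $s\le s_0$. By the first claim of Lemma 9, the correct output directs all these edges, and so it determines the gaps. Taking one model for each set of gaps gives at least $(k/2)^r\,\nu!/(s_0!)^r$ models.

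We next describe the answer to an arbitrary test. Fix a skeleton and a conditioning set. Let $\mathbf W_e$ be the set of those among the $\nu$ classes that are conditioned at entity $e$. The $Z$-vertices have no parents. They therefore cut an open walk into open pieces, in each of which all other vertices belong to one entity. Conversely, open pieces can be joined at $Z$-vertices. There are three kinds of piece between unconditioned ends.

- Two vertices of $e$ among the $\nu$ classes are always adjacent.
- Two $Z$-vertices are joined through $e$ exactly when both lie in $\Pi|_e$ and $\mathbf W_e\ne\emptyset$. A collider is needed, which gives necessity. For sufficiency, use the first class in the order, which has all the causes and is a parent of all other classes.
- A piece joins $e.X$ to a $Z$-vertex $z$ exactly when $z\in P.Z|_e$ for some $P\in\Pi$ such that $(P,X,\mathbf W_e)$ is not a gap.

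The last claim is clear if $z$ is a parent of $e.X$, or if no path of $\Pi$ reaches $z$ from $e$. Otherwise $X=Y_i$, and $P_i$ is the only path of $\Pi$ that reaches $z$. Each of the other $\nu-1$ vertices of $e$ is then adjacent to both ends. An unconditioned predecessor or a conditioned successor of $Y_i$ gives an open piece. If there is neither, a piece leaving $e.Y_i$ is blocked at a parent or at its first collider.

Only the first and last pieces of a walk can be of the third kind. So every test has a collection of sets of at most two triples, independent of the model, such that the test fails exactly when one of these sets contains no gap.

A test can now be simulated by *guesses*, each asking whether one triple is a gap. Choose a set in the collection that contains no known gap, and guess its members. If none is a gap, the test fails. Otherwise a new gap has been found, and we repeat. If no such set remains, the test holds. The whole run makes at most $2Q+2r$ guesses, of which at most $r$ succeed. Counting sequences of answers gives

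$$\Big(\frac{2e(Q+r)}r\Big)^r\ \ge\ \sum_{i\le r}\binom{2Q+2r}{i}\ \ge\ \frac12\Big(\frac k2\Big)^r\frac{(\nu/e)^\nu}{(s_0!)^r},$$

where $e$ is now Euler's number. Hence

$$Q+r\ge \frac{rk\,(\nu/e)^{s_0+1}}{8e\,s_0!}=\Omega(mn^{s_0+1}).$$

The path term gives $r=O(Q)$, and the theorem follows. □

### Proof of Theorem 3

Take entity classes $E_X,E_Y,E,E'$, with attribute class $X$ on $E_X$ and $Y$ on $E_Y$. Relationship class $R_X$ joins $E_X$ to $E$, class $R_Y$ joins $E_Y$ to $E$, and $R_1,R_2$ both join $E$ to $E'$. All cardinalities are many. There are $N$ *candidates*, namely the paths

$$[E_Y,R_Y,E,R_{i_1},E',R_{i_2},E,\dots,E,R_X,E_X]$$

with $h$ hops and all $i_j\in\{1,2\}$. A model in our family has the dependencies $P.X\to V_Y$ for $d$ candidates $P$.

We claim that every test $\mathbf U\perp\mathbf V\mid\mathbf S$ with at most $w$ variables has a *default* answer and at most $3w$ *exceptional* candidates, such that every model using a non-exceptional candidate gives the default answer.

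If $\mathbf U$ or $\mathbf V$ is empty, the answer does not depend on the model. The same holds if $Y$ does not occur in the test, since $X$-vertices have no parents and no collider is conditioned. In all other cases the default is that the statement fails.

Choose one variable from $\mathbf U$ and one from $\mathbf V$, with at least one of class $Y$ if possible. If this is impossible, also choose a variable of class $Y$ from $\mathbf S$. Take a finite tree skeleton with a base $b$ and an instance of each chosen path. Call their ends $u$, $v$ and, in the last case, $y$.

For a candidate $P$, a *handle* is a new instance of $P$ with fresh interior items. Attach handles as follows.

- If $u$ and $v$ have different classes, join them by a handle.
- If both have class $Y$, join both by handles to a new $E_X$-item $x$.
- If both have class $X$, join $y$ to both by handles.

Each handle yields a ground edge if the model uses $P$. This also holds under bridge burning. Since $E_X$ occurs only at the end of $P$, a traversal from the $E_Y$-end cannot reach an item of the handle at an earlier stage.

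Call $P$ exceptional if some path in the test begins with a chosen path followed by $P$ or $\tilde P$. All candidates have the same length, so each pair of a test variable and a chosen path accounts for at most one candidate. Thus at most $3w$ candidates are exceptional.

If $P$ is not exceptional, no instance from $b$ of a test path, or of a prefix of one, traverses a whole handle. By Lemma 1(a), the handles then burn no item on a chosen instance, so each chosen item stays in the terminal set of its own variable. They also put no chosen item, and not $x$, into the terminal set of any other test variable. In the three cases, the edge between $u$ and $v$, the walk $u\leftarrow x\to v$, or the walk $u\to y\leftarrow v$ is therefore open. This proves the claim.

Follow the run of the algorithm in which every answer is the default. At each test, at most $\binom{3w}d$ models leave this run, and its final output is correct for at most one model. Hence

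$$1+Q\binom{3w}d\ge\frac12\binom Nd .$$

Since $\binom Nd/\binom{3w}d\ge\big(\frac N{3w}\big)^d$, the theorem follows. □
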